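\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Short Deterministic Cycles Attain and Accelerate\\ the Volume Sampling Rate in Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a consistent linear system in $N$ unknowns, projecting onto $n$ equations drawn by volume sampling contracts the expected squared error by a factor $1-\mu_n$ determined by the spectrum. We prove that this rate can be attained with certainty by cycling through a short list of blocks. Every matrix has a list of $O_\eps(N/n)$ blocks, each of at most $(1+\eps)n+3$ rows, whose sweep contracts every squared error by $1-\mu_n$ per projection. With exactly $n$ rows per block, $O_\eps(N\log 2n)$ blocks give the factor $(1-\mu_n)^{1-\eps}$. Neither length depends on the conditioning or on the number of equations. The first is optimal up to its constant, and the second is optimal in the worst case up to the logarithm when $n\le N/2$. Chebyshev acceleration of the first sweep raises the rate from $\mu_n$ to order $\sqrt{n\mu_n/N}$, with no logarithmic loss and no mixing of the rows. The proofs rest on a rounding theorem for volume sampling with signed determinantal weights.
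\end{abstract}

\section{Introduction}

Projection methods solve a linear system by enforcing a few equations at a time. Their modest demands on memory have made them standard in tomography, optimization and scientific computing. Their speed depends on how the equations are grouped and ordered, and the spectral bounds available for a fixed order can be far weaker than those for a random one~\cite{OZ,YD}.

The basic randomized bound is that of Strohmer and Vershynin~\cite{SV}, for single rows drawn according to their squared lengths. Entezari, Banerjee and Kalantari~\cite{EBK} treat blocks of $n$ rows of a matrix $A\in\mathbb R^{M\times N}$, drawn according to their squared volumes. Their main theorem yields
\begin{equation}\label{eq:source}
\E\norm{x_k-x_\star}^2\le(1-\mu_n)^k\norm{x_0-x_\star}^2,
\end{equation}
where $\mu_n$ is an explicit function of the spectrum. This is a bound on an average. It calls for a fresh draw among $\binom Mn$ blocks at every step, and its iteration count is proportional to $1/\mu_n$. The relaxed uniform method of~\cite{EBK} avoids the expensive draws, but its guaranteed rate is multiplied by the ratio of the mean to the largest squared volume.

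We strengthen~\eqref{eq:source} in all three respects. At the price of a factor $1-\eps$ in the exponent, or of slightly larger blocks, the bound holds without the expectation, for all starting points and right-hand sides at once. It holds along a fixed cycle, and with the larger blocks this cycle has only $O_\eps(N/n)$ members, the order needed merely to span $\mathbb R^N$. Because the cycle is short it can be accelerated, which lowers the iteration count from $1/\mu_n$ to order $\sqrt{N/(n\mu_n)}$.

The length of the cycle is the main difficulty. Summing~\eqref{eq:source} over a basis of starting errors shows that a good cycle of length about $\eps^{-1}\mu_n^{-1}\log N$ exists, but this length grows with the condition number and leaves nothing to accelerate. We instead select blocks so that the product of the projectors stays below a moving spectral barrier. The barrier must sometimes pause, and a determinant estimate bounds the number of pauses independently of the conditioning.

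Section~\ref{sec:prelim} fixes notation and recalls the expected projector. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:example} gives a lower bound on the number of blocks. Section~\ref{sec:related} compares with earlier work and records the limitations.

\section{Preliminaries}\label{sec:prelim}

Let $Ax_\star=b$, where $A\in\mathbb R^{M\times N}$ has rank $N$. (For deficient rank, restrict to the row space.) The eigenvalues of $\Sigma:=A^TA$ are $0<\lambda_1\le\dots\le\lambda_N$. We write $\preceq$ for the Loewner order, $\norm\cdot$ for the Euclidean and operator norms, $e_j$ for the elementary symmetric polynomials, and $[s^j]$ for the coefficient of $s^j$. For a vector $z$, we put $z^J:=\prod_{i\in J}z_i$, and $z_{-i}$ or $z_{-J}$ is $z$ with the indicated entries deleted. Throughout, $1\le n<N$.

A \emph{block} is a set $S$ of row indices. It has a submatrix $A_S$, a squared volume $v_S:=\det(A_SA_S^T)$, and orthogonal projectors $P_S:=A_S^\dagger A_S$ and $Q_S:=I-P_S$. A list of blocks $S_1,S_2,\dots$, which may overlap or repeat, defines the iteration
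\begin{equation}\label{eq:iter}
x_k=x_{k-1}+A_{S_k}^\dagger(b_{S_k}-A_{S_k}x_{k-1}),\qquad
x_k-x_\star=\Pi_k(x_0-x_\star),\qquad \Pi_k:=Q_{S_k}\cdots Q_{S_1}.
\end{equation}

Volume sampling draws a block of $n$ rows with probability $p_S:=v_S/e_n(\lambda)$. The expected projector $\overline P_n:=\sum_Sp_SP_S$ has the eigenvectors of $\Sigma$, with eigenvalues
\begin{equation}\label{eq:pi}
\pi_i=\lambda_i\,e_{n-1}(\lambda_{-i})/e_n(\lambda).
\end{equation}
This is the solution of the recursion in~\cite[Theorem~3]{EBK}; see also~\cite{RK} and~\cite[Lemma~2.2]{XXZ}. The rate in~\eqref{eq:source} is $\mu_n:=\lambda_{\min}(\overline P_n)$. We compare $\overline P_n$ with the matrices $W(t)$, where
\[
W(t):=t\Sigma(I+t\Sigma)^{-1},\qquad \tau_n:=e_{n-1}(\lambda_{-1})/e_n(\lambda_{-1}).
\]

\begin{lemma}\label{lem:basic}
We have $W(\tau_n)\preceq\overline P_n\preceq2W(\tau_n)$ and $\mu_n=\lambda_{\min}(W(\tau_n))$. Moreover, $\mu_n/n$ is nondecreasing in $n$ and is at most $1/N$.
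\end{lemma}
\begin{proof}
By Newton's inequalities, $e_{j-1}/e_j$ is nondecreasing in $j$ and nonincreasing in each nonnegative variable. Hence
\begin{equation}\label{eq:ratios}
e_{j-1}(\lambda)/e_j(\lambda)\le\tau_n\le\tau_{n,i}:=e_{n-1}(\lambda_{-i})/e_n(\lambda_{-i})\qquad(1\le j\le n,\ 1\le i\le N).
\end{equation}
The first two claims follow from $\pi_i=\tau_{n,i}\lambda_i/(1+\tau_{n,i}\lambda_i)$, from $\pi_i\le\min(1,\tau_n\lambda_i)$, and from $\min(1,x)\le2x/(1+x)$. With $E_j:=e_j(\lambda_{-1})/\binom{N-1}j$, we have
\[
\frac n{\mu_n}=N+(N-n)\Big(\frac{E_n}{\lambda_1E_{n-1}}-1\Big).
\]
The last factor is nonnegative because all $\lambda_i\ge\lambda_1$, and it is nonincreasing in $n$ by Newton's inequalities.
\end{proof}

\section{Results}\label{sec:results}

In this section $A$ is arbitrary, $0<\eps\le1/2$, and $C,c>0$ are absolute constants. The lists depend only on $A$, $n$ and $\eps$.

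\subsection{Deterministic Cycles}

\begin{theorem}\label{thm:cycle}\leavevmode
\begin{enumerate}
\item[(a)] There is a list of $B\le C\eps^{-2}N\log(n/\eps)$ blocks of exactly $n$ rows such that
\[\norm{\Pi_B}^2\le(1-\mu_n)^{(1-\eps)B}.\]
\item[(b)] There is a list of $B\le C\eps^{-2}\log(1/\eps)\,N/n$ blocks of at most $(1+\eps)n+3$ rows such that
\[\norm{\Pi_B}^2\le(1-\mu_n)^{B}.\]
\end{enumerate}
\end{theorem}

Repeating the list in (b) therefore gives~\eqref{eq:source} without the expectation at the end of every sweep. Its length is optimal up to a factor depending on $\eps$, since a convergent cycle must contain $N$ independent rows. Section~\ref{sec:example} shows that (a) can require $N-n+1$ blocks.

\subsection{Acceleration}

A \emph{symmetric sweep} passes through the list forward and then backward, and so multiplies the error by $\Pi_B^T\Pi_B$. The Chebyshev semi-iteration~\cite{GV} combines such sweeps through a three-term recurrence.

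\begin{theorem}\label{thm:acc}
Apply the Chebyshev semi-iteration to symmetric sweeps through the list of Theorem~\ref{thm:cycle}(b). After $k$ block projections, with $k$ a multiple of $2B$, the iterate $x$ satisfies
\[
\norm{x-x_\star}^2\le4\exp\Big(-\frac{c\,\eps}{\sqrt{\log(1/\eps)}}\,k\sqrt{\frac{n\mu_n}N}\Big)\norm{x_0-x_\star}^2 .
\]
For the list of Theorem~\ref{thm:cycle}(a) with $\eps=1/2$, the factor is $4\exp\big(-ck\sqrt{\mu_n/(N\log2n)}\big)$.
\end{theorem}

By Lemma~\ref{lem:basic}, $\sqrt{n\mu_n/N}\ge\mu_n$. In both cases the gain over~\eqref{eq:source} grows like $\mu_n^{-1/2}$ as the conditioning deteriorates.

\subsection{Uniform Sampling from a Short List}

\begin{theorem}\label{thm:unif}\leavevmode
\begin{enumerate}
\item[(a)] There are $B=\lceil32N/\eps^2\rceil$ blocks of exactly $n$ rows with $\frac1B\sum_jP_{S_j}\succeq(1-\eps)W(\tau_n)$.
\item[(b)] There are $B=\lceil6N/(\eps^2n)\rceil$ blocks of at most $(1+\eps)n+3$ rows with $\frac1B\sum_jP_{S_j}\succeq\mu_nI$.
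\end{enumerate}
\end{theorem}

Thus a uniform draw from the list contracts the expected squared error by $1-(1-\eps)\mu_n$ in (a), and by $1-\mu_n$ in (b). No relaxation is used and no ratio of volumes appears.

All three theorems also cover block Gauss--Seidel for a positive definite system $AA^Ty=b$ with $A$ square. The substitution $x=A^Ty$ turns that method into~\eqref{eq:iter}, and its energy norm into the Euclidean norm.

\section{Proofs of the Main Results}\label{sec:proofs}

For a symmetric matrix $D$, let $D_S$ be its compression to $\ker A_S$. We extend $D_S^{-1}$ by zero on the row space of $A_S$. We have
\begin{equation}\label{eq:det}
\det\big(D+A^T\diag(z)A\big)=\sum_Sz^Sv_S\det D_S .
\end{equation}
Indeed, the left side is affine in each $z_i$. The coefficient of $z^S$ is $[s^{|S|}]\det(D+sA_S^TA_S)$, which is read off in an eigenbasis of $A_S^TA_S$. In particular,
\begin{equation}\label{eq:h}
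h(D):=\sum_{|S|=n}p_S\det D_S=\frac{[s^n]\det(D+s\Sigma)}{e_n(\lambda)}.
\end{equation}

Fix $t>0$. Write $W=W(t)$, with eigenvalues $w_i=t\lambda_i/(1+t\lambda_i)$. For a real vector $q$, put $c_j(q):=[s^j]\prod_i(1-q_i+sq_i)$. We say that $t$ has \emph{margin} $\phi>0$ for block size $n$ if
\begin{equation}\label{eq:margin}
\frac{\partial c_n}{\partial q_i}(q)=c_{n-1}(q_{-i})-c_n(q_{-i})\ge0\quad\text{for all $i$, whenever } q\ge w\text{ and }\sum_j(q_j-w_j)\le\phi .
\end{equation}
Entries of $q$ may exceed $1$. When $D+t\Sigma\succ0$, define the \emph{excess}
\[
\mathcal E(D):=\tr\big(t\Sigma(D+t\Sigma)^{-1}\big)-\tr W .
\]
It is nonincreasing in $D$ and vanishes at $D=I$.

The key result replaces the matrix $t\Sigma$ by $n$ exact constraints. It allows $D$ to be indefinite, so the terms of~\eqref{eq:h} may have either sign.

\begin{theorem}[Rounding]\label{thm:round}
Let $t$ have margin $\phi$. Suppose that $D\preceq I$, $D+t\Sigma\succ0$ and $\mathcal E(D)\le\phi$. Then
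\begin{equation}\label{eq:hlow}
h(D)\ge\det(D+t\Sigma)/\det(I+t\Sigma).
\end{equation}
Furthermore, there is a probability distribution $\nu$ on blocks of $n$ rows such that
\begin{equation}\label{eq:nu}
D_S\succ0\ \text{ and }\ \nu_S\le\frac{p_S\det D_S}{h(D)}\ \text{ whenever }\nu_S>0,\qquad
\E_\nu D_S^{-1}\preceq(D+t\Sigma)^{-1}.
\end{equation}
\end{theorem}

We first exhibit margins and prove this theorem. We then apply it to sums of projectors, and finally to products.

\subsection{Two Margins}

\begin{lemma}\label{lem:margin}
(i) If $\tr W(t)+\phi\le n-1$, then $t$ has margin $\phi$. (ii) For $0<\delta<1$, the value $t=(1-\delta)\tau_n$ has margin $\delta/8$.
\end{lemma}
\begin{proof}
We first show, for every integer $j\ge0$, that
\begin{equation}\label{eq:darroch}
q\ge0,\quad\textstyle\sum_iq_i\le j\quad\Longrightarrow\quad c_j(q)\ge c_{j+1}(q).
\end{equation}
For entries in $[0,1]$ this is due to Darroch~\cite{Da}, and Hoeffding's extremal argument~\cite{Ho} gives the general case as follows. Among the minimizers of $c_j-c_{j+1}$ on the simplex $\{q\ge0:\sum q_i=\sigma\}$, where $\sigma\le j$, choose one with the fewest nonzero entries. If two entries vary with fixed sum, the function is affine in their product. Were two nonzero entries unequal, minimality would force this affine function to be constant, and one entry could be moved to zero. So the $r$ nonzero entries all equal $\sigma/r$. If $r\le j$, then $c_{j+1}=0\le c_j$. If $r>j$, then $c_j>0$ and
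$c_{j+1}/c_j=\frac{(r-j)\sigma}{(j+1)(r-\sigma)}\le1$. This proves~\eqref{eq:darroch}, and (i) follows.

For (ii), put $\phi=\delta/8$ and fix $i$. The numbers $a_j:=c_j(w_{-i})$ form a log-concave probability distribution, and $a_n/a_{n-1}=t/\tau_{n,i}\le1-\delta$. Hence their maximum $a^*$ is attained at some $j^*\le n-1$. By~\eqref{eq:darroch}, we may assume that $\sum_{j\ne i}w_j+\phi>n-1$.

Append the entry $\phi$ to $w_{-i}$. The coefficients become $a'_j=(1-\phi)a_j+\phi a_{j-1}$. Replacing every entry $x$ by $1-x$ reverses this sequence, so~\eqref{eq:darroch} gives $a'_0\le\dots\le a'_{n-1}$. Therefore
\[
(1-\phi)a^*\le a'_{j^*}\le a'_{n-1}\le(1-\phi)a_{n-1}+\phi a^*,
\]
and so $a_{n-1}\ge\frac67a^*$.

Now expand the multi-affine function $F=c_{n-1}-c_n$ about $w_{-i}$. For $i\notin J$, its mixed derivative is
\[
\partial_JF(w_{-i})=[s^n]\,(s-1)^{|J|+1}\prod_{j\notin J\cup\{i\}}(1-w_j+sw_j).
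\]
The coefficients of the product lie in $[0,2^{|J|}a^*]$, because each omitted factor indexed by $J$ has a coefficient at least $1/2$. The negative coefficients of $(s-1)^{|J|+1}$ sum to $-2^{|J|}$. Thus $\partial_JF(w_{-i})\ge-4^{|J|}a^*$. For $q$ as in~\eqref{eq:margin},
\[
F(q_{-i})\ge\delta a_{n-1}-a^*\Big(\prod_{j\ne i}\big(1+4(q_j-w_j)\big)-1\Big)\ge a^*\Big(\tfrac67\delta-(e^{\delta/2}-1)\Big)>0.\qedhere
\]
\end{proof}

\subsection{Rounding with Signed Weights}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Gradients are taken on symmetric matrices with the trace inner product.

\emph{Step 1: the value and gradient of $h$.} Let $y_1\ge\dots\ge y_N>-1$ be the eigenvalues of $(t\Sigma)^{-1/2}D(t\Sigma)^{-1/2}$, and let $q_i=1/(1+y_i)$. Since $D\preceq I$, we have $q\ge w$. Also $\sum_i(q_i-w_i)=\mathcal E(D)\le\phi$. From~\eqref{eq:h} and $\det(D+st\Sigma)/\det(D+t\Sigma)=\prod_i(1-q_i+sq_i)$, we obtain
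\[
R(D):=\frac{h(D)}{\det(D+t\Sigma)}=\frac{c_n(q)}{t^ne_n(\lambda)}.
\]
This is a smooth symmetric function of $y$, and by~\eqref{eq:margin} its partial derivatives in $y$ are nonpositive. The matrix gradient of a symmetric function of eigenvalues has those partial derivatives as its eigenvalues. Undoing the congruence gives $\nabla R(D)\preceq0$.

The hypotheses hold on the whole segment from $I$ to $D$. Hence $R\ge R(I)$ on that segment, which proves~\eqref{eq:hlow} and shows that $h>0$ there. The gradient inequality now reads
\begin{equation}\label{eq:grad}
\nabla\log h(D)\preceq(D+t\Sigma)^{-1}.
\end{equation}

\emph{Step 2: real roots.} Let $X$ be real symmetric, $Y\succ0$ and $z\in(0,\infty)^M$. If $\operatorname{Im}x>0$ and $\operatorname{Im}s\ge0$, then $X+xY+sA^T\diag(z)A$ has positive definite imaginary part and is nonsingular. Its determinant, a polynomial of degree $N$ in $s$, thus has all its zeros in the open lower half-plane. By the Gauss--Lucas theorem, its $n$th derivative does not vanish at $s=0$. By~\eqref{eq:det}, the real polynomial
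\begin{equation}\label{eq:real}
x\mapsto\sum_{|S|=n}z^Sp_S\det(X+xY)_S
\end{equation}
therefore has only real roots.

A \emph{family} $\mathcal F$ is the set of all blocks of $n$ rows with $p_S>0$ that contain certain required rows and avoid certain forbidden rows, provided this set is nonempty. Put $h_{\mathcal F}(X)=\sum_{S\in\mathcal F}p_S\det X_S$. A family with several members splits into two families $\mathcal F_0,\mathcal F_1$, according to the absence or presence of some row. Write $h_0,h_1$ for their polynomials, and set $f_\alpha=(1-\alpha)h_0+\alpha h_1$ for $\alpha\in[0,1]$.

The polynomial $f_\alpha(X+xY)$ has degree $N-n$ and positive leading coefficient. It is also real-rooted. For $0<\alpha<1$, take $z_i$ in~\eqref{eq:real} to be $1/\eta$ on required rows, $\eta$ on forbidden rows, $\alpha/(1-\alpha)$ on the splitting row, and $1$ elsewhere; then rescale and let $\eta\to0$. The cases $\alpha=0,1$ follow by a further limit.

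Call $f$ \emph{admissible} if, for every $Y\succ0$, all roots of $f(D+xY)$ are negative. For our polynomials this implies $f(D)>0$ and $\nabla f(D)\succeq0$. Along a continuous path of real-rooted polynomials of fixed degree that do not vanish at $0$, no root changes sign. The roots of $h(I+xY)$ are negative, and $h>0$ on the segment from $I$ to $D$. So $h$ is admissible.

\emph{Step 3: descent.} We show by induction on $|\mathcal F|$ that, if $h_{\mathcal F}$ is admissible, there is a distribution $\nu$ on $\mathcal F$ with
\[
D_S\succ0\ \text{ and }\ \nu_S\le\frac{p_S\det D_S}{h_{\mathcal F}(D)}\ \text{ on its support},\qquad\E_\nu D_S^{-1}\preceq\nabla\log h_{\mathcal F}(D).
\]
Applied to the full family, this and~\eqref{eq:grad} prove the theorem.

If $\mathcal F=\{S\}$, admissibility with $Y=I$ gives $D_S\succ0$, and $\nabla\log\det D_S=D_S^{-1}$. Otherwise, split $\mathcal F$. The set $\{\alpha\in[0,1]:f_\alpha(D)>0\}$ is an interval containing $1/2$. By continuity of the roots, $f_\alpha$ is admissible throughout this interval.

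If $h_0(D)$ and $h_1(D)$ are both positive, then $h_0$ and $h_1$ are both admissible. Mixing their distributions with weights $h_i(D)/h_{\mathcal F}(D)$ proves the claim.

In the remaining case we may assume that $h_0(D)\le0$. Then $h_1(D)\ge h_{\mathcal F}(D)>0$, and $h_1$ is admissible. Choose $\alpha_0\in[0,1/2)$ with $f_{\alpha_0}(D)=0$. Letting $\alpha\downarrow\alpha_0$ shows that $\nabla f_{\alpha_0}(D)\succeq0$. Since $(1-\alpha_0)h_{\mathcal F}=f_{\alpha_0}+(1-2\alpha_0)h_1$, it follows that $\nabla\log h_1(D)\preceq\nabla\log h_{\mathcal F}(D)$. So the distribution for $\mathcal F_1$ also serves for $\mathcal F$.
\end{proof}

\subsection{Sums of Projectors}

\begin{proposition}\label{prop:sum}
If $t$ has margin $\phi$, there is a sequence of blocks of $n$ independent rows such that $\sum_{j\le k}P_{S_j}\succ(k-N/\phi)W$ for every $k\ge0$.
\end{proposition}
\begin{proof}
Put $F_k=\sum_{j\le k}P_{S_j}-(k-N/\phi)W$. We maintain $F_k\succ0$ and $\tr(WF_k^{-1})\le\phi$, both of which hold for $k=0$.

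Given $F=F_k$, let $V=I-W=(I+t\Sigma)^{-1}$, $U=F+V$ and $D=I-U^{-1}$. Then $D\preceq I$ and $D+t\Sigma=V^{-1}-U^{-1}\succ0$. The Woodbury identity gives $(D+t\Sigma)^{-1}=V+VF^{-1}V$, so
\[
\mathcal E(D)=\tr(VWF^{-1})\le\tr(WF^{-1})\le\phi .
\]
Draw $S$ from the distribution in Theorem~\ref{thm:round}. The next matrix is $F_{k+1}=U-Q_S$, which is positive definite because $D_S\succ0$. Two more uses of the Woodbury identity give
\[
\E_\nu F_{k+1}^{-1}=U^{-1}+U^{-1}(\E_\nu D_S^{-1})U^{-1}\preceq U^{-1}+U^{-1}(V^{-1}-U^{-1})^{-1}U^{-1}=F^{-1}.
\]
Hence some $S$ in the support has $\tr(WF_{k+1}^{-1})\le\phi$.
\end{proof}

\subsection{Two Determinant Estimates}

\begin{lemma}\label{lem:compare}
Consider $k$ blocks of $n$ independent rows with $H:=\sum_{j\le k}P_{S_j}\succ0$. Then
\[
(ekn/N)^{-2N}\det H\le\det(I-\Pi_k^T\Pi_k)\le4^N\det H .
\]
\end{lemma}
\begin{proof}
Write $P_{S_j}=O_j^TO_j$, where $O_j$ has $n$ orthonormal rows. Stack the $O_j$ into $O$, so that $H=O^TO$. Let $T$ be the lower triangular part of $OO^T$, including its unit diagonal. Then $T+T^T=I+OO^T\succeq I$.

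For a vector $x$, put $r_j=O_j\Pi_{j-1}x$ and stack these into $r$. Since $\Pi_{j-1}x=x-\sum_{i<j}O_i^Tr_i$, we have $Tr=Ox$. By Pythagoras, $\norm x^2-\norm{\Pi_kx}^2=\norm r^2$. Thus
\[
G:=I-\Pi_k^T\Pi_k=O^T(TT^T)^{-1}O .
\]
The inequality $r^TTr\ge\norm r^2/2$ gives $\norm r\le2\norm{Ox}$. So $G\preceq4H$, which proves the upper bound.

Let $\sigma_1,\dots,\sigma_N$ be the $N$ largest singular values of $T$. Cauchy interlacing gives $\det G\ge\det H/\prod_i\sigma_i^2$. For $a>0$ we have $a^2I+TT^T\preceq(aI+T)(aI+T)^T$, and $aI+T$ is triangular. Hence
\[
\prod_{i\le N}(\sigma_i/a)^2\le\det(I+TT^T/a^2)\le(1+1/a)^{2kn}\le e^{2kn/a}.
\]
Taking $a=kn/N$ proves the lower bound.
\end{proof}

\begin{lemma}\label{lem:expdet}
For $H\succ0$ and independent volume samples $S_1,\dots,S_k$,
\[
\E\det\Big(H+\sum_{j\le k}P_{S_j}\Big)\le\det\big(H+2kW(\tau_n)\big).
\]
\end{lemma}
\begin{proof}
By successive conditioning it suffices to treat $k=1$. Let $Y=H^{-1}$. We have $v_S\det(I+YP_S)=\det(A_S(I+Y)A_S^T)$, and these principal minors sum to $[s^n]\det(I+s\Sigma+s\Sigma Y)$. Expanding in an eigenbasis of $\Sigma$ gives
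\[
\E\det(I+YP_S)=\sum_{J\subseteq\{1,\dots,N\}}\pi_J\det Y_{JJ},\qquad\pi_J:=\lambda^Je_{n-|J|}(\lambda_{-J})/e_n(\lambda).
\]
By~\eqref{eq:ratios}, $\pi_J\le\prod_{i\in J}\tau_n\lambda_i$. Also, $\pi_J$ is the probability that an $n$-set $J'$, drawn with weight $\lambda^{J'}$, contains $J$. Deleting from $J$ the indices with $\tau_n\lambda_i>1$ therefore cannot decrease it. So $\pi_J\le\prod_{i\in J}\min(1,\tau_n\lambda_i)$, and the sum is at most $\det(I+2W(\tau_n)Y)$.
\end{proof}

\subsection{Products of Projectors}

\begin{proposition}\label{prop:prod}
Let $t$ have margin $\phi\le n$, and suppose that $W(\tau_n)\preceq(2n/\phi)W$. Put $\mu=\lambda_{\min}(W)$. For every integer $k\ge2N/\phi$ there are $k$ blocks of $n$ independent rows such that
\[
\norm{\Pi_k}^2\le(1-\mu)^{k-L},\qquad L:=\frac N\phi\Big(23+6\log\frac{kn}N\Big).
\]
\end{proposition}
\begin{proof}
Put $\gamma=1/(1-\mu)=1+t\lambda_1$ and $\Theta=t(\Sigma-\lambda_1I)/\gamma$. Then
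\begin{equation}\label{eq:theta}
0\preceq\Theta\preceq t\Sigma,\qquad t\Sigma=\gamma(\mu I+\Theta),\qquad I+t\Sigma=\gamma(I+\Theta).
\end{equation}
For $0\preceq K\prec I$, define $\Phi(K)=\tr K(I-K)^{-1}$. This is increasing in each eigenvalue of $K$.

\emph{Step 1: construction.} Take the first $k_0=\lceil2N/\phi\rceil\le3N/\phi$ blocks from Proposition~\ref{prop:sum}. Their projectors have sum $H\succ(N/\phi)W$.

The remaining blocks are random. We maintain a number $u_j$ such that $K_j:=\Pi_j\Pi_j^T/u_j\prec I$, starting from $u_{k_0}=u:=1+8N\mu/\phi$. Given $K=K_j$, note that
\begin{equation}\label{eq:pd}
I-\gamma K+t\Sigma=\gamma(I-K+\Theta)\succeq\gamma(I-K)\succ0 .
\end{equation}
There are two kinds of step.
\begin{itemize}
\item If $\mathcal E(I-\gamma K)\le\phi$, \emph{advance}. Set $u_{j+1}=u_j/\gamma$ and $D=I-\gamma K$, and draw $S=S_{j+1}$ from the distribution in Theorem~\ref{thm:round}.
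\item Otherwise, \emph{pause}. Set $u_{j+1}=u_j$ and $D=I-K\succ0$, and draw $S=S_{j+1}$ with probability $p_S\det D_S/h(D)$.
\end{itemize}
In both cases $I-K_{j+1}=P_S+Q_SDQ_S$ is positive definite, with determinant $\det D_S$. Put $\zeta_j=h(D)/\det(I-K_j)$. Every possible outcome $S$ has conditional probability at most
\begin{equation}\label{eq:density}
\frac{p_S}{\zeta_j}\cdot\frac{\det(I-K_{j+1})}{\det(I-K_j)}.
\end{equation}

\emph{Step 2: $\Phi(K_j)$ is a supermartingale.} In a pause, $K_{j+1}=Q_SKQ_S$, so $\Phi$ does not increase. In an advance, \eqref{eq:nu} and~\eqref{eq:pd} give
\[
\E_\nu\Phi(K_{j+1})=\tr\big(\gamma K\,\E_\nu D_S^{-1}\big)\le\Phi(K).
\]
Initially $\Phi(K_{k_0})\le N/(u-1)=\phi/(8\mu)$. By the maximal inequality for nonnegative supermartingales, with probability at least $3/4$,
\begin{equation}\label{eq:event1}
\mu\,\Phi(K_j)\le\phi/2\qquad\text{for all }k_0\le j\le k.
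\end{equation}

\emph{Step 3: lower bounds on $\zeta_j$.} We claim that
\begin{equation}\label{eq:zeta}
\zeta_j\ge1\ \text{ in every step},\qquad\log\zeta_j\ge\phi-\mu\,\Phi(K_j)\ \text{ in a pause}.
\end{equation}
The function
\[
g(K,Y):=\frac{\det(I-K+Y)}{\det(I+Y)\det(I-K)}=\frac{\det\big(I-K^{1/2}(I+Y)^{-1}K^{1/2}\big)}{\det(I-K)}
\]
is nondecreasing in $Y\succeq0$, and $g(K,0)=1$. In an advance, \eqref{eq:hlow}, \eqref{eq:theta} and~\eqref{eq:pd} give $\zeta_j\ge g(K,\Theta)\ge1$.

In a pause, \eqref{eq:h} shows that $e_n(\lambda)\zeta_j$ is $e_n$ of the eigenvalues of $\Sigma^{1/2}(I-K)^{-1}\Sigma^{1/2}$. Hence $h(I-K)/\det(I-K)$ is nondecreasing in $K$, and $\zeta_j\ge1$. By continuity there is a multiple $K'=\theta K$, with $0<\theta<1$, such that $\mathcal E(I-\gamma K')=\phi$. Then $\mathcal E(I-K')\le\phi$, so~\eqref{eq:hlow} gives
\[
\zeta_j\ge\frac{h(I-K')}{\det(I-K')}\ge g(K',t\Sigma)\ge g(K',\Theta).
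\]
Let $\Delta=(I-K'+\Theta)^{-1}-(I+\Theta)^{-1}$. By~\eqref{eq:theta},
\[
\phi=\mathcal E(I-\gamma K')=\mu\tr\Delta+\tr(\Theta\Delta).
\]
We bound the two terms separately. With $Z=(I+\Theta)^{-1/2}\preceq I$, we have $\Delta=Z\big((I-ZK'Z)^{-1}-I\big)Z$. Thus $\tr\Delta\le\Phi(ZK'Z)\le\Phi(K)$. Next, let $\alpha_i\ge\beta_i\ge0$ be the ordered eigenvalues of $\Theta^{1/2}(I-K')^{-1}\Theta^{1/2}$ and of $\Theta$, respectively. Then
\[
\tr(\Theta\Delta)=\sum_i\Big(\frac{\alpha_i}{1+\alpha_i}-\frac{\beta_i}{1+\beta_i}\Big)\le\sum_i\frac{\alpha_i-\beta_i}{1+\alpha_i}\le\sum_i\log\frac{1+\alpha_i}{1+\beta_i}=\log g(K',\Theta).
\]
This proves~\eqref{eq:zeta}.

\emph{Step 4: counting the pauses.} Let $\xi_i$ and $\xi_i'$ be the ordered squared singular values of $\Pi_{k_0}$ and $\Pi_k$. Then $\xi'_i\le\xi_i$, and $\xi_i<1$ by Lemma~\ref{lem:compare}. Since $u_k\le u$ and $u>1$,
\[
\frac{\det(I-K_k)}{\det(I-K_{k_0})}\le\prod_i\frac{u-\xi'_i}{u-\xi_i}\le\prod_i\frac{1-\xi'_i}{1-\xi_i}=\frac{\det(I-\Pi_k^T\Pi_k)}{\det(I-\Pi_{k_0}^T\Pi_{k_0})}.
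\]
Multiply the bounds~\eqref{eq:density} along a possible path and sum over paths. The last ratio is nonnegative for every choice of blocks, so
\[
\E\prod_{j=k_0}^{k-1}\zeta_j\le\frac{\E_p\det(I-\Pi_k^T\Pi_k)}{\det(I-\Pi_{k_0}^T\Pi_{k_0})},
\]
where under $\E_p$ the blocks after the first $k_0$ are independent volume samples.

Put $\kappa=kn/N\ge2$. The hypothesis and $H\succ(N/\phi)W$ give $2kW(\tau_n)\preceq4\kappa H$. By Lemmas~\ref{lem:compare} and~\ref{lem:expdet},
\[
\E\prod_j\zeta_j\le4^N(e\kappa)^{2N}\,\frac{\det(H+2kW(\tau_n))}{\det H}\le\big(4e^2\kappa^2(1+4\kappa)\big)^N\le(18e^2\kappa^3)^N.
\]
By Markov's inequality, with probability at least $1/2$,
\[
\sum_j\log\zeta_j\le N\log(36e^2\kappa^3)\le N(6+3\log\kappa).
\]
With probability at least $1/4$, this holds together with~\eqref{eq:event1}. In that event, \eqref{eq:zeta} allows at most $(N/\phi)(12+6\log\kappa)$ pauses. Every other step after $k_0$ multiplies $u_j$ by $1-\mu$. Since $k_0\le3N/\phi$ and $u\le(1-\mu)^{-8N/\phi}$, we conclude that $\norm{\Pi_k}^2<u_k\le(1-\mu)^{k-L}$.
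\end{proof}

We will use the following consequence, valid for $0<\eps\le1/2$:
\begin{equation}\label{eq:length}
k\ge\frac{400N}{\eps\phi}\log\frac n{\eps\phi}\quad\Longrightarrow\quad L\le\frac{\eps k}3 .
\end{equation}
Indeed, $L/k$ decreases with $k$. At the threshold, with $x=n/(\eps\phi)\ge2$, we have $kn/N\le400x^2$ and $23+6\log(400x^2)\le100\log x$.

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorems~\ref{thm:cycle}(a) and~\ref{thm:unif}(a)]
Take $t=(1-\eps/2)\tau_n$. It has margin $\phi=\eps/16$ by Lemma~\ref{lem:margin}(ii), and $W\succeq(1-\eps/2)W(\tau_n)$. For $B\ge32N/\eps^2$, Proposition~\ref{prop:sum} gives $\frac1B\sum_jP_{S_j}\succeq(1-\eps/2)W$. This proves Theorem~\ref{thm:unif}(a).

The hypotheses of Proposition~\ref{prop:prod} also hold. Bernoulli's inequality gives $1+t\lambda_1\ge(1+\tau_n\lambda_1)^{1-\eps/2}$, that is, $1-\mu\le(1-\mu_n)^{1-\eps/2}$. Theorem~\ref{thm:cycle}(a) now follows from~\eqref{eq:length} and $(1-\eps/2)(1-\eps/3)\ge1-\eps$.
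\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cycle}(b) and~\ref{thm:unif}(b)]
Put
\[
\ell=\lceil\eps n/2\rceil,\qquad m=n+\ell,\qquad n'=m+\ell+1\le(1+\eps)n+3 .
\]
If $n'\ge N$, a block of $N$ independent rows has $P_S=I$ and both claims are trivial. Otherwise we use block size $n'$ and $t=\tau_m$. By Lemma~\ref{lem:basic}, $\tr W\le\tr\overline P_m=m$ and $\lambda_{\min}(W)=\mu_m\ge(1+\eps/2)\mu_n$. In particular, $1-\mu_m\le(1-\mu_n)^{1+\eps/2}$. Note also that $(1+\eps/2)(1-\eps/3)\ge1$.

By Lemma~\ref{lem:margin}(i), $t$ has margin $\ell$. For $B\ge6N/(\eps^2n)$, Proposition~\ref{prop:sum} gives $\frac1B\sum_jP_{S_j}\succeq(1-\eps/3)W\succeq\mu_nI$. This proves Theorem~\ref{thm:unif}(b).

For the product, put $\phi=\ell/2$ and $\omega=\phi/(2n')$. Proposition~\ref{prop:prod} requires $W(\tau_{n'})\preceq W/\omega$. If $\mu_m\ge\omega$, this holds because $W(\tau_{n'})\preceq I$.

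If $\mu_m<\omega$, we enlarge the matrix while keeping $t$ fixed. Let $A'=\diag(A,\sqrt{\lambda'}\,I_{2n'})$, where $t\lambda'/(1+t\lambda')=\omega$, and write $W'$ and $\tau'$ for the quantities attached to $A'$. Then $\lambda'>\lambda_1$ and $\lambda_{\min}(W'(t))=\mu_m$. Also $\tr W'(t)+\phi\le m+2\phi=n'-1$, so $t$ has margin $\phi$ for $A'$. Every set of $n'-1$ eigenvalues omits at least $n'$ copies of $\lambda'$. Hence $n'e_{n'}\ge n'\lambda'e_{n'-1}$ on the enlarged spectrum with $\lambda_1$ deleted. It follows that $\tau'_{n'}\le1/\lambda'\le t/\omega$, and so $W'(\tau'_{n'})\preceq W'(t)/\omega$.

Thus Proposition~\ref{prop:prod} applies to $A$ or to $A'$, in dimension at most $3N$. Since $\phi\ge\eps n/4$ and $n'\le5n$, \eqref{eq:length} gives a list of length $B=O(\eps^{-2}\log(1/\eps)N/n)$ with
\[
\norm{\Pi_B}^2\le(1-\mu_m)^{(1-\eps/3)B}\le(1-\mu_n)^B .
\]
The projectors of $A'$ are block diagonal. Discarding the added rows therefore leaves a list for $A$, with at most $n'$ rows per block, whose product has no larger norm. Empty blocks can be dropped.
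\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
The spectrum of $\Pi_B^T\Pi_B$ lies in $[0,\rho]$ with $\rho=e^{-aB}$. Here $a=\mu_n$ for the list in (b), and $a=\mu_n/2$ for the list in (a). After $j$ symmetric sweeps, the semi-iteration has multiplied the error by
\[
\mathsf T_j(2\Pi_B^T\Pi_B/\rho-I)\big/\mathsf T_j(2/\rho-1),
\]
where $\mathsf T_j$ is the Chebyshev polynomial. The numerator has norm at most $1$. The denominator is $\cosh(2j\theta)$, where $\theta>0$ satisfies $\cosh\theta=e^{aB/2}$. Since $\cosh\theta\le e^{\theta^2/2}$, we have $\theta\ge\sqrt{aB}$. With $k=2Bj$, the squared error is therefore multiplied by at most $4\exp(-2k\sqrt{a/B})$. The bounds on $B$ complete the proof.
\end{proof}

\section{A Worst-Case Example}\label{sec:example}

The additional rows in Theorems~\ref{thm:cycle}(b) and~\ref{thm:unif}(b) cannot be dispensed with.

\begin{proposition}
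For all $1\le n<N$ and $\delta>0$, there is a nonsingular $A\in\mathbb R^{N\times N}$ with $\mu_n\ge1/(2N)$ and the following property. Every list of $B\le N-n$ blocks of at most $n$ rows has $\norm{\Pi_B}\ge1-\delta$ and $\lambda_{\min}(\frac1B\sum_jP_{S_j})\le\delta$.
\end{proposition}
\begin{proof}
Let $U$ be an orthogonal matrix whose first $n-1$ columns span the range of an $N\times(n-1)$ Vandermonde matrix with distinct nodes. Any $n-1$ rows of those columns are independent. Put $A=U\diag(I_{n-1},\eta I_{N-n+1})$ and let $\eta\to0$. By~\eqref{eq:pi}, $\mu_n\to1/(N-n+1)$.

Let $\mathcal V$ be the span of the first $n-1$ coordinate vectors. For $|S|=n$, row reduction of $U_S$ shows that the row space of $A_S$ tends to $\mathcal V\oplus\mathbb Rz_S$ for some $z_S\perp\mathcal V$. Given a list, enlarge its blocks to $n$ rows. Since $\dim\mathcal V^\perp>B$, some unit vector $z\perp\mathcal V$ is orthogonal to all the resulting $z_S$. Then $P_{S_j}z\to0$ for every block of the original list, and $\Pi_Bz\to z$. There are finitely many lists, so one small $\eta$ works for all of them.
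\end{proof}

\section{Related Work and Discussion}\label{sec:related}

Our starting point is the theorem of Entezari, Banerjee and Kalantari~\cite{EBK}. Formula~\eqref{eq:pi} goes back, in its coordinate descent form, to Rodomanov and Kropotov~\cite{RK}, and Derezi\'nski and Yang~\cite{DY} bounded the resulting rate in terms of the tail of the spectrum. Xiang, Xie and Zhang~\cite{XXZ} added heavy-ball momentum to volume sampling. Their accelerated bound controls the norm of the mean error, whereas Theorem~\ref{thm:acc} controls the error itself.

The closest algorithm is Kaczmarz++, by Derezi\'nski, Needell, Rebrova and Yang~\cite{DNRY}, which carries the acceleration known for single rows~\cite{LS} over to blocks. It mixes the rows by a randomized Hadamard transform, stores $\widetilde O(M/r)$ blocks of size $\widetilde O(r)$, and applies regularized projections with momentum. For square systems, its second phase reaches relative accuracy $\delta$ in $\widetilde O(N^2\bar\kappa_r\log(1/\delta))$ operations. Here $\widetilde O$ hides logarithms, and $\bar\kappa_r^2=\frac1{N-r}\sum_{i\le N-r}\lambda_i/\lambda_1$.

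To compare, take $n=2r<N$. The inequality $re_n(\lambda)\le e_{n-1}(\lambda)\sum_{i\le N-r}\lambda_i$ of~\cite{GS}, together with~\eqref{eq:ratios}, gives $1/\mu_n\le3N\bar\kappa_r^2/n$. With stored Cholesky factors a projection costs $O(nN)$ operations. Once the list is known, Theorem~\ref{thm:acc} therefore solves each right-hand side in $O(N^2\bar\kappa_r\log(1/\delta))$ operations. This bound is deterministic, has no hidden logarithms, and uses the original rows of a matrix of any height. The preprocessing in~\cite{DNRY}, on the other hand, is far cheaper than ours.

For fixed orders, Oswald and Zhou~\cite{OZ} used the paving theorem to order $M$ unit rows so that a sweep contracts the squared error by $1-\lambda_1/(1+C\lambda_N)^2$. This guarantee falls short of the randomized exponent $M\mu_1=\lambda_1$ by a factor of order $\lambda_N^2$. Yu and Diakonikolas~\cite{YD} give tight bounds for a prescribed order, and Needell and Tropp~\cite{NT} analyze random draws from a row paving. Unlike those orders and pavings, our lists may repeat some rows and omit others. Polynomial acceleration of symmetric sweeps is classical~\cite{BE}; the new input to Theorem~\ref{thm:acc} is the spectral bound for a short sweep.

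The proofs borrow several ideas. The trace potentials are barrier functions in the sense of Batson, Spielman and Srivastava~\cite{BSS}. The descent in Theorem~\ref{thm:round} adapts the interlacing families of Marcus, Spielman and Srivastava~\cite{MSS}, which Cai, Xu and Xu~\cite{CXX} combined with volume sampling to select one block with a small residual. Our version also bounds the expected inverse and the density in~\eqref{eq:nu}, and both bounds are needed for products. The triangular representation in Lemma~\ref{lem:compare} is standard~\cite{OZ,YD}, and the inequality $G\preceq4H$ is Gao's union bound~\cite{Ga}.

Theorem~\ref{thm:unif}(a) is close to known results. General sparsification~\cite{CHS} already yields $O(N/\eps^2)$ blocks with unequal weights, and for $n=1$ equal weights follow from rounding results in experimental design~\cite{ALSW}. Those theorems give neither the length $N/n$ nor bounds for products.

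The proofs are constructive in exact arithmetic, given the eigenvalues of $\Sigma$. By~\eqref{eq:det}, each $h_{\mathcal F}(D)$ is a coefficient of a determinant in two variables, one for the required rows and one for the undecided rows, so it and its gradient can be found by interpolation. A draw from $\nu$ takes at most $M$ splits. In Proposition~\ref{prop:sum}, one descends at each split to the admissible subfamily with the smaller bound on the trace. A run of Proposition~\ref{prop:prod} succeeds with probability at least $1/4$, and computing $\norm{\Pi_k}$ certifies success. The expected cost is thus polynomial, but it exceeds that of solving one system directly. We make no claim of practical efficiency for the construction.

We leave open whether comparable lists can be found in nearly linear time, whether the factor $\log n$ in Theorem~\ref{thm:cycle}(a) can be removed, and what the optimal dependence on $\eps$ is.

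\end{document}
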